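# OPTIMAL SMOOTHING-PARAMETER CHOICE IN ERRORS-IN-VARIABLES REGRESSION WITH TWO UNKNOWN ERROR DISTRIBUTIONS, ONE OF THEM ORDINARY SMOOTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SIMEX bandwidth of Delaigle and Hall (2008) requires the distribution of the measurement error, and at a fixed noise level it is guaranteed only to be of the right order. We construct a rule that makes an asymptotically optimal choice among arbitrary curve estimates, without knowing either error distribution and without replicates or instruments. Given $n$ held-out observations and $M$ candidates, its root integrated squared error is at most $1+o(1)$ times that of the best candidate, plus a remainder of order $(n^{-1}\log M)^{\beta/(2\beta+2\alpha)}$. Here $M\ge\log n$ and $\log M=o(n^{1/(2\beta+2\alpha+1)})$.

We assume that the covariate and the two errors are independent, that the errors satisfy moment bounds, and that the response has a bounded density. One error must be ordinary smooth, of order $\alpha>1/2$; the other may be normal. The covariate has a smooth, positive density on a compact interval, the regression function is generic with $\beta\ge5$ derivatives, and the pair lies in one of a given sequence of compact classes. The loss omits neighborhoods of finitely many points. The rule does not use $\alpha$ or $\beta$, but is not claimed to be computationally efficient. The order of the remainder cannot be improved even when both error distributions are known, and no polynomial remainder is possible when both are normal.

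## 1. METHODOLOGY

**1.1. Model.** We observe $n$ independent copies $(W_j,Y_j)$ of
$$W=X+U,\qquad Y=g(X)+V, \tag{1.1}$$
where $X$, $U$ and $V$ are mutually independent, $E(U)=E(V)=0$, and $X$ has density $f$ on an interval $[a,b]$. The parameter $\theta=(a,b,g,f)$ is unknown, and so are the distributions of $U$ and $V$.

**1.2. The selection problem.** Let $0\le p\le1$ be a weight function with compact support $\mathcal S_p$. Let $\gamma_1,\dots,\gamma_M$ be candidate curves with $\int\gamma_m^2\,p<\infty$. They are computed from other data and are treated as fixed. They might be deconvolution kernel estimators for a grid of bandwidths, or for a grid of bandwidths and guessed error distributions, or they might come from unrelated methods. We wish to find the one with the least value of
$$\mathrm{ISE}(\gamma)=\int(\gamma-g)^2\,f\,p. \tag{1.2}$$

Cross-validation would require the $X_j$. Delaigle and Hall (2008) therefore add simulated errors to the $W_j$, cross-validate in two noisier problems, and extrapolate the resulting bandwidths. We use instead the fact that $(X,g(X))$ lies on a curve, and is observed with noise whose coordinates are independent. We fit the whole of model (1.1) twice, and score the candidates against the second fit.

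**1.3. Parameter classes.** A turning point of $g$ is a zero of $g'$. Call $\theta$ *regular* if

> $f>0$ on $[a,b]$, and $g$ is not affine; (1.3)
>
> $g'(a)\,g'(b)\ne0$, and $g''\neq0$ at each turning point; (1.4)
>
> the values of $g$ at $a$, $b$ and the turning points are distinct, and $g(b)-g(a)$ is not the difference of the values at two turning points. (1.5)

The conditions on $g$ hold on an open, dense set of smooth functions. Write $\mathcal V(\theta)$ for the finite set of values of $g$ at $a$, $b$ and the turning points, and put
$$J(\theta,\delta)=\big\{x\in[a,b]:\ \mathrm{dist}\{g(x),\mathcal V(\theta)\}\ge\delta\big\}.$$
As $\delta\downarrow0$ these sets exhaust $[a,b]$, apart from finitely many points.

Parameters converge if their endpoints converge and their functions, rescaled to $[0,1]$, converge uniformly. We fix sets $\Theta_5\supseteq\Theta_6\supseteq\cdots$ such that

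> $\Theta_\beta$ is a compact set of regular parameters, on which $g$ is bounded in $W^{\beta,\infty}$ and $f$ is bounded in $W^{\beta-1,\infty}$. (1.6)

Here $W^{r,\infty}$ is the space of functions with $r$ bounded derivatives.

A *model* $\mathcal M$ consists of some $\theta\in\Theta_5$ and two centered error distributions with finite moments of all orders. A *smoothest* model in a collection is one for which $\theta\in\Theta_\beta$ with $\beta\le n$ as large as possible. Choices are taken to be measurable. If a collection below is empty, we select $\gamma_1$.

**1.4. First fit.** The data can be read in two *orientations*.

- In orientation I, put $\{q(x),z(x)\}=\{x,g(x)\}$ and $(q^\circ,z^\circ)=(W,Y)$.
- In orientation II, put $\{q(x),z(x)\}=\{g(x),x\}$ and $(q^\circ,z^\circ)=(Y,W)$.

We call $q^\circ-q(X)$ the $q$-error and $z^\circ-z(X)$ the $z$-error. Let $\hat E$ denote the average over the first $\lfloor n/2\rfloor$ observations, and put $\tau_n=n^{-1/2}\exp\{(\log n)^{3/4}\}$. The first fit, $\mathcal M_1$, is a smoothest model $\mathcal M$ such that, in both orientations,
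$$\big|(\hat E-E_{\mathcal M})\{(q^\circ)^k e^{isz^\circ}\}\big|\le\tau_n\qquad(0\le k\le\log\log n,\ \ |s|\le n). \tag{1.7}$$
We write $\theta_1$, $g_1$ and $f_1$ for its components, extending functions by zero outside their intervals.

**1.5. Validation statistics.** Fix a model and an orientation. Let $\phi$ be the characteristic function of the $z$-error. Define an invertible operator on polynomials by $TP(q)=E\,P(q+q\text{-error})$. Call $a$, $b$ and the zeros of $z'$ *singular points*. For $x\in(a,b)$ with $g(x)\notin\mathcal V(\theta)$, define
$$R_x(q)=\prod_{x'\text{ singular}}\{q-q(x')\}^{10}\prod_{x'\ne x:\ z(x')=z(x)}\{q-q(x')\}^2,$$
$$F_x(q)=c(x)\,\{q-q(x)\}\,\frac{R_x(q)}{R_x\{q(x)\}}, \tag{1.8}$$
where $c=-g'\,|g'|/f$ in orientation I, and $c=1/f$ in orientation II.

Let $K$ be a kernel whose Fourier transform $K^{\rm Ft}$ is real, even, infinitely differentiable, supported on $[-1,1]$ and equal to 1 near the origin. For a function $\kappa$ and a frequency $S$, put
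$$\Psi_{\kappa,S}=\frac1{2\pi}\int\kappa(x)\,(T^{-1}F_x)(q^\circ)\int e^{is\{z^\circ-z(x)\}}\,\frac{K^{\rm Ft}(s/S)}{\phi(s)}\,ds\,dx. \tag{1.9}$$
Set $\Psi_{\kappa,S}=0$ if $\phi$ has a zero in $[-S,S]$, or if $F_x$ is undefined at a point of the support of $\kappa$.

The *validation statistics* are the variables (1.9), built from $\mathcal M_1$ in both orientations, where $S$ is a power of 2 in $[1,n]$ and
$$\kappa=\kappa_{mm'}=(\gamma_m-\gamma_{m'})\,f_1\,p,\qquad 1\le m,m'\le M.$$

**1.6. Choosing a candidate.** Divide the remaining observations into $B=\lceil40\log M\rceil$ blocks of size $\ell=\lfloor n/(2B)\rfloor$. Let $\mathrm{med}(\Psi)$ be the median of the $B$ block averages of $\Psi$. The second fit, $\mathcal M_2$, is a smoothest model that satisfies (1.7) and, for every validation statistic,
$$|\mathrm{med}(\Psi)-E_{\mathcal M}\Psi|\le2\,(E_{\mathcal M}\Psi^2/\ell)^{1/2}. \tag{1.10}$$
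With $g_2$ denoting its regression function, we select
$$\hat m=\operatorname*{argmin}_m\int(\gamma_m-g_2)^2\,f_1\,p. \tag{1.11}$$

## 2. OVERVIEW OF THEORETICAL PROPERTIES

**2.1. The cost of not observing the covariate.** Suppose that $\theta\in\Theta_\beta$, and that one of the error characteristic functions is bounded below in modulus by a multiple of $(1+|s|)^{-\alpha}$. Under the conditions of section 3 we shall show that, with probability converging to 1,
$$\mathrm{ISE}(\gamma_{\hat m})^{1/2}\le\{1+o(1)\}\min_m\mathrm{ISE}(\gamma_m)^{1/2}+O(\varepsilon_n),\qquad \varepsilon_n=\Big(\frac{\log M}{n}\Big)^{\beta/(2\beta+2\alpha)}. \tag{2.1}$$
The order $\varepsilon_n$ is minimax optimal, and knowing the error distributions would not improve it. Setting $\alpha=0$ formally gives the rate $\varepsilon_n^2=n^{-1}\log M$ of error-free aggregation (Tsybakov, 2003).

No estimator of $g$ converges uniformly faster than $n^{-\beta/(2\beta+2\alpha+1)}$; see the end of section A.3. When $M$ is polynomial in $n$, the remainder $\varepsilon_n$ is smaller than this by a power of $n$. Thus (2.1) distinguishes even among candidates that all converge at that rate and differ only in their constants. A vanishing fraction of the sample suffices for the purpose.

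**2.2. Why the error distributions are not needed.** The following is an informal guide to the proof. Orient the data so that the $z$-error is ordinary smooth. If the errors were known, we could estimate conditional moments of $q(X)$ given $z(X)$ at a polynomial rate, because removing the $q$-error from a polynomial requires only moments. Given $z(X)$, the variable $q(X)$ takes finitely many values, so finitely many moments locate the curve. This is why the $q$-error may be normal.

If the errors are unknown, the endpoints of the curve calibrate them. Deconvolving by the wrong distribution spreads an endpoint off the curve, and polynomials that vanish on the curve detect this. Proposition A.1 shows that the calibration error is $O(\varepsilon_n)$. Constraint (1.10) then makes $g_2-g$ of order $\varepsilon_n$ in each direction in which two candidates differ. That is all that (1.11) requires.

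**2.3. Relationship to earlier work.** Härdle and Marron (1985) proved that cross-validation is asymptotically optimal when $X$ is observed. For the estimator of Fan and Truong (1993), Delaigle and Hall (2008) adapted the SIMEX method of Cook and Stefanski (1994). They obtained a bandwidth of the optimal order for a known, ordinary smooth $U$, and justified its constant when the error variance is small.

Comte and Taupin (2007) and Chichignoud et al. (2017) gave adaptive versions of particular estimators for known $U$. Dong, Otsu and Taylor (2023) proposed further bandwidth selectors. Oracle inequalities for corrected cross-validation with perturbed covariates appear in the preprint arXiv:2612.26949.

Schennach and Hu (2013) showed that (1.1) is identified without side information, outside a parametric family. Gassiat, Le Corff and Lehéricy (2022) proved a general identification theorem, whose argument we follow in Step (I) of section A.1. The rates that they, and Capitao-Miniconi, Gassiat and Lehéricy (2023), obtain for a signal or its support under arbitrary unknown noise are logarithmic. We know of no earlier rule with property (2.1) when the distribution of $U$ is unknown.

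Several tools are borrowed. Taking the smoothest model compatible with the data follows Donoho (1988). Formula (1.9) is a split-sample one-step correction (Schick, 1986), and the median of means goes back to Nemirovsky and Yudin (1983). Annihilating polynomials are the basis of Prony's method. Edges are used to estimate a blur in image analysis (Hall and Qiu, 2007). Our compactness argument is of the kind used by Peetre (1961).

**2.4. Restrictions.** The rule uses the sets $\Theta_\beta$, and its constants are not explicit. The proofs need independence of $V$ and $X$, and the jumps of $f$ at $a$ and $b$. We do not claim that five derivatives are necessary.

The weight must vanish near the finitely many points where $g(x)\in\mathcal V(\theta)$. If $g$ is monotone, these are just $a$ and $b$. Their positions need not be known: the proof is unchanged if $p$ is chosen after the first fit, for example as the indicator of $J(\theta_1,2\delta)$.

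## 3. MAIN THEOREMS

Fix an integer $\beta\ge5$ and constants $\alpha>\frac12$ and $L,\delta>0$. We assume of the true model and the weight that

> $\theta\in\Theta_\beta$ and $\mathcal S_p\subseteq J(\theta,\delta)$; (3.1)
>
> $E|U|^k+E|V|^k\le\exp(Lk^2)$ for all $k\ge1$, and the density of $Y$ is bounded by $L$; (3.2)
>
> at least one of $U$ and $V$ has a characteristic function $\phi$ such that $|\phi(s)|\ge L^{-1}(1+|s|)^{-\alpha}$ for all real $s$. (3.3)

The rule is not told which error satisfies (3.3), and does not use $\alpha$, $\beta$, $L$ or $\delta$. The number $M=M(n)$ of candidates should satisfy
$$M\ge\log n,\qquad\log M=o\big(n^{1/(2\beta+2\alpha+1)}\big). \tag{3.4}$$
A shorter list can be lengthened by repetition.

**Theorem 3.1.** *Assume (1.6) and (3.4). There exist $C>0$ and $c_n\to0$ with the following property. For every model and weight satisfying (3.1)–(3.3), and all candidates $\gamma_1,\dots,\gamma_M$, with probability at least $1-c_n$,*
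$$\mathrm{ISE}(\gamma_{\hat m})^{1/2}\le(1+c_n)\min_m\mathrm{ISE}(\gamma_m)^{1/2}+C\,\varepsilon_n .$$

Conditioning on the training data gives asymptotic optimality.

**Corollary 3.2.** *Assume (1.6) and (3.1)–(3.3). From a sample of size $N$, reserve $n=\lceil N/\log N\rceil$ observations for (1.11). Use the others to compute $M$ candidates by any methods, where $\log N\le M\le N^{C}$ for a fixed $C$. Suppose that $P\{\min_m\mathrm{ISE}(\gamma_m)\ge N^{-c}\}\to1$ for some $c<\beta/(\beta+\alpha)$. Then, in probability,*
$$\mathrm{ISE}(\gamma_{\hat m})\big/\min_m\mathrm{ISE}(\gamma_m)\to1 .$$

The exponent $4/(2\alpha+5)$ that arises in the problem of Delaigle and Hall (2008) is less than $\beta/(\beta+\alpha)$. So is the exponent $2\beta/(2\beta+2\alpha+1)$.

Finally we show that the remainder cannot be reduced. For this the class must not be degenerate, and we ask that

> there is a regular $\theta^\dagger$, with infinitely differentiable $g^\dagger$ and $f^\dagger$, such that $\Theta_\beta$ contains every parameter with the same endpoints that is sufficiently close to $\theta^\dagger$ in $W^{\beta,\infty}\times W^{\beta-1,\infty}$; $\ \mathcal S_p\subseteq J(\theta^\dagger,2\delta)$; and $p$ is bounded away from zero on some interval. (3.5)

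**Theorem 3.3.** *Assume (3.4) and (3.5). Let either one of the errors be nondegenerate normal, let the other have characteristic function $(1+\sigma^2s^2)^{-\alpha/2}$ with $\sigma>0$, and suppose both distributions are known. Then, for some $c,L>0$ and all large $n$, there are $M$ models satisfying (3.1)–(3.3), with regression functions $\gamma_1,\dots,\gamma_M$, such that every estimator $\hat g$ satisfies*
$$\max_m P_m\big\{\mathrm{ISE}(\hat g)^{1/2}\ge c\,\varepsilon_n\big\}\ge\tfrac12 .$$
*If both errors are normal, the same conclusion, without (3.3), holds for every $\alpha>\frac12$ for which (3.4) is true.*

In these models the best candidate has zero error. Hence the remainder in Theorem 3.1 cannot be improved by allowing a larger leading constant, or estimators outside the list. Taking $M=n$ and $\alpha$ large shows that no polynomially small remainder is possible for two normal errors.

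## APPENDIX – DERIVATIONS OF THE RESULTS

### A.1. A stability property

This section is deterministic, and the orientation is fixed. Put $\langle s\rangle=(1+s^2)^{1/2}$, and let $\|h\|_r^2=(2\pi)^{-1}\int\langle s\rangle^{2r}|h^{\rm Ft}(s)|^2\,ds$ define the norm of the Sobolev space $H^r$. The symbol $\lesssim$ denotes an inequality up to a constant that is independent of $n$. Polynomials may depend on $n$, but have bounded degrees and coefficients.

Let $\mathcal M$ and $\tilde{\mathcal M}$ be sequences of models with $\theta,\tilde\theta\in\Theta_\beta$. Let $S\to\infty$ and put $\varepsilon=S^{-\beta}$. Assume that, for each fixed $k$ and uniformly in $|s|\le S$,
$$E_{\mathcal M}|q\text{-error}|^k=O(1),\qquad|\phi(s)|\gtrsim\langle s\rangle^{-\alpha}, \tag{A.1}$$
$$(E_{\mathcal M}-E_{\tilde{\mathcal M}})\{(q^\circ)^ke^{isz^\circ}\}=O(S^{1/2-\beta-\alpha}),\qquad(E_{\mathcal M}-E_{\tilde{\mathcal M}})\,z^\circ=O(\varepsilon). \tag{A.2}$$
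Put $\rho=\tilde\phi/\phi$ on $[-S,S]$. The operators $T$ and $\tilde T$ are formal power series in $\partial=d/dq$. Since the errors are centered,
$$\Xi\equiv T\tilde T^{-1}=1+\sum_{j\ge2}\xi_j\,\partial^j .$$

**Proposition A.1.** *Under these assumptions:*

*(a) the distance between $\theta$ and $\tilde\theta$ converges to zero;*

*(b) $\xi_j=O(\varepsilon)$ for each $j$, and $\int_{-S}^S|\rho(s)-1|^2\langle s\rangle^{-8}\,ds=O(\varepsilon^2)$;*

*(c) $|\rho|$ is bounded away from zero and infinity on $[-S,S]$, for large $n$;*

*(d) if $\Psi_{\kappa,S}$ is built from $\mathcal M$ then, uniformly in $\kappa$ supported on $J(\theta,\delta)$,*
$$E_{\tilde{\mathcal M}}\Psi_{\kappa,S}=\int\kappa\,(\tilde g-g)+O(\varepsilon\,\|\kappa\|_0).$$

It suffices to prove each assertion along a further subsequence of an arbitrary subsequence. We therefore pass to subsequences freely, and assume that $\theta\to\theta_*$ and $\tilde\theta\to\tilde\theta_*$. By (1.6), the rescaled regression functions converge in $C^4$.

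Let $\mu$ be the distribution of $\{q(X),z(X)\}$. For a polynomial $P$, define a measure $\mu_P$ on the line, and its Fourier transform, by
$$\int\psi\,d\mu_P=\int P(q)\,\psi(z)\,d\mu,\qquad A_P(s)=\int P(q)\,e^{isz}\,d\mu .$$
Then $E_{\mathcal M}\{P(q^\circ)e^{isz^\circ}\}=\phi(s)A_{TP}(s)$. Applying (A.2) to $T^{-1}P$ gives
$$|A_P-\rho\,\tilde A_{\Xi^{-1}P}|(s)\lesssim S^{1/2-\beta}\,(\langle s\rangle/S)^{\alpha},\qquad|s|\le S. \tag{A.3}$$

*Step (I): Proof of (a).* Put $A_*(t,s)=\int e^{tq+isz}\,d\mu_*$, and define $\tilde A_*$ similarly. We first show that

> for no complex $t$ is $A_*(t,\cdot)\equiv0$, and for no complex $s$ is $A_*(\cdot,s)\equiv0$. (A.4)

If $A_*(t,\cdot)\equiv0$, then $\int\psi(z)e^{tq}\,d\mu_*=0$ for every continuous $\psi$. By (1.5), $z$ attains its maximum at a single point of the curve. Concentrating $\psi$ there gives $e^{tq}=0$, which is impossible. The second assertion follows in the same way, using the maximum of $q$. Both hold for $\tilde A_*$ as well.

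With $P=1$, (A.3) shows that $\rho(s)\to\rho_*(s)\equiv A_*(0,s)/\tilde A_*(0,s)$ outside a discrete set. With $s=0$ and $P=q^k$, induction on $k$ shows that the coefficients of $\Xi^{-1}$ converge to the Taylor coefficients of $\lambda(t)\equiv A_*(t,0)/\tilde A_*(t,0)$. Hence, as an identity between meromorphic functions,
$$A_*(t,s)=\lambda(t)\,\rho_*(s)\,\tilde A_*(t,s).$$
By (A.4), $\lambda$ and $\rho_*$ have neither zeros nor poles. As entire quotients of functions of exponential type, they have order at most 1. By Hadamard's theorem they are exponentials. Centering gives $\lambda'(0)=0$, and the second part of (A.2) gives $\rho_*'(0)=0$.

Thus $\lambda=\rho_*=1$, and so $\theta_*=\tilde\theta_*$ and each $\xi_j\to0$. We may now replace $P$ by $\Xi P$ in (A.3):
$$|A_{\Xi P}-\rho\,\tilde A_P|(s)\lesssim S^{1/2-\beta}\,(\langle s\rangle/S)^{\alpha},\qquad|s|\le S. \tag{A.5}$$

*Step (II): Extension to high frequencies.* For an endpoint $j\in\{a,b\}$, let $Q_j(q)$ be the product of the factors $\{q-q(x')\}^{2\beta}$ and $\{q-\tilde q(\tilde x')\}^{2\beta}$, over the singular points of the two models other than that endpoint. By regularity, $Q_j$ is bounded away from zero at endpoint $j$ of either curve.

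Let $P$ be a multiple of $Q_j$. Put $h_0=P\{q(\cdot)\}f$ and $h_{l+1}=-(h_l/z')'$. By (1.4), at distance $r$ from a singular point other than $j$ we have $|h_l|\lesssim r^{2\beta-2l}$. Integrating by parts $\beta-1$ times gives
$$A_P(s)=\pm\,e^{isz(j)}\sum_{l=0}^{\beta-2}\frac{h_l(j)}{z'(j)\,(is)^{l+1}}+\frac{1}{(is)^{\beta-1}}\int h_{\beta-1}\,e^{isz}\,dx. \tag{A.6}$$
Since $h_{\beta-1}/z'$ is bounded, the last integral is bounded in $L^2\cap L^\infty$ as a function of $s$. The same formula holds for $\tilde A_P$. Four integrations by parts also show that

> $A_P(s)=O(\langle s\rangle^{-4})$ if the amplitude $h_0$ vanishes to order 10 at every singular point. (A.7)

For an arbitrary $P$, van der Corput's lemma gives $A_P(s)=O(\langle s\rangle^{-1/2})$.

Extend $\rho$ by putting $\rho=A_{Q_a}/\tilde A_{Q_a}$ for $|s|>S$. This ratio is bounded, by (A.6). Let $\eta$ be the tempered distribution with Fourier transform $\rho-1$, and put $\xi_{[k]}=\sum_{j\le k}|\xi_j|$. We claim that
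$$\|\mu_{\Xi P}-\tilde\mu_P-\eta*\tilde\mu_P\|_{-\beta}\lesssim\varepsilon\quad\text{for every }P, \tag{A.8}$$
$$\|\mu_P-\tilde\mu_P-\eta*\tilde\mu_P\|_{-1}\lesssim\varepsilon+\xi_{[k]}\quad\text{if }Q_a\text{ or }Q_b\text{ divides }P\text{ and }\deg P\le k. \tag{A.9}$$
Since $\alpha>\frac12$, the frequencies $|s|\le S$ are covered by (A.5). Van der Corput's bound covers the remaining frequencies in (A.8).

In (A.9) it is enough to treat $s>S$ and $P=Q_j\,(q-q_0)^l$, where $q_0$ is fixed outside the range of $q$. Taking logarithms in (A.6), we find that for $s\ge S/2$,
$$\frac{A_P/\tilde A_P}{A_{Q_a}/\tilde A_{Q_a}}=e^{H(s)}+s^{2-\beta}R(s),\qquad H(s)=i\,b_{-1}\,s+\sum_{l=0}^{\beta-2}b_l\,s^{-l}.$$
Here the $b_l$ are bounded, $b_{-1}$ and $b_0$ are real, and $R$ is bounded in $L^2$. Let $e_S$ be the root mean square of $e^H-1$ on $[S/2,S]$. By (A.5) for $P$ and $Q_a$,
$$e_S\lesssim S^{3/2-\beta}+S\,\xi_{[k]} .$$

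Next we show that $|e^{H(s)}-1|\lesssim e_S\,s/S$ for $s\ge S$. This is immediate if $e_S$ exceeds a small constant, because the real part of $H$ is bounded. Otherwise $|b_0|$ and $|b_{-1}|S$ must be small, since $\int_{1/2}^1|e^{itu}-1|^2\,du$ is small only for small $|t|$. Then $|H|\lesssim|e^H-1|$ on $[S/2,S]$. The assertion follows from the equivalence of norms on the span of $u,1,u^{-1},\dots,u^{2-\beta}$, where $u=s/S$.

Consequently, for $s>S$,
$$s^{-1}|A_P-\rho\tilde A_P|\lesssim s^{-2}\big(e_S\,s/S+s^{2-\beta}|R|\big).$$
The right-hand side has $L^2(S,\infty)$ norm $O(e_SS^{-3/2}+S^{-\beta})$. This proves (A.9).

*Step (III): Annihilating polynomials.* Suppose $y_0$ is not a critical value of $z_*$. Over a small interval $I$ about $y_0$, the support of $\mu$ lies on graphs $q=m_i(y)$, one for each solution of $z_*(x)=y_0$. A graph that ends over $I$ is continued by its Taylor polynomial of degree $\beta-1$. The $m_i$ are bounded in $W^{\beta,\infty}(I)$, and converge in $C^4$ to functions $m_i^*$ with disjoint graphs. The $\tilde m_i$ have the same properties and the same limits. Put
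$$\Pi(q,y)=\prod_i\{q-m_i(y)\}\{q-\tilde m_i(y)\}=\sum_l\Pi_l(y)\,q^l,$$
with an empty product equal to 1. Over $I$, this function vanishes on the supports of both $\mu$ and $\tilde\mu$.

Let $m_1$ and $\tilde m_1$ be the graphs through endpoint $a$. They are strictly monotone, by (1.4). Define $d(y)$ by $m_1\{y+d(y)\}=\tilde m_1(y)$, so that $d\to0$ in $C^4$. Write $(q_j,y_j)$ for endpoint $j$ of the curve of $\tilde{\mathcal M}$, and put
$$d_0=d(y_a),\qquad\omega(v)=\frac{v\,(v-d_0)}{\langle v\rangle^2},\qquad\mathcal N=\|\omega\eta\|_{-2}+\|\eta\|_{-5}+\xi_{[k_0]} .$$
Here $k_0$ is a fixed bound for the degrees in $q$ of all the products $Q_j\Pi$. The quantity $\mathcal N$ is finite because $\rho$ is bounded for each $n$.

For $|d|\le1$ and $r=2,3$, we have
$$\|h\|_{-r-1}\lesssim\|(v-d)\,h/\langle v\rangle\|_{-r}+\|h\|_{-5}.$$
To see this, write a test function as $\psi=\psi(d)\,\psi_0+(v-d)\,\psi_1/\langle v\rangle$, where $\psi_0$ is a fixed cutoff equal to 1 on $[-2,2]$. Hardy's inequality gives $\|\psi_1\|_r\lesssim\|\psi\|_{r+1}$. Two applications of the bound yield
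$$\|v\,\eta/\langle v\rangle\|_{-3}+\|\eta\|_{-4}\lesssim\mathcal N. \tag{A.10}$$

Now let $F(q,y)=P(q)\,u(y)\,\Pi(q,y)$, where $u\in C_c^\infty(I)$. Apply (A.8) to each power of $q$, and test it against the corresponding coefficient of $F$. Since $F$ vanishes on both curves,
$$\sum_{j\ge2}\xi_j\int\partial_q^jF\,d\mu=\Big\langle\eta,\int F(q,z+\cdot)\,d\tilde\mu\Big\rangle+O(\varepsilon). \tag{A.11}$$
By (A.10), the right-hand side is $O(\mathcal N+\varepsilon)$. Take $I$ inside the range of $z_*$, a nonzero $u\ge0$, and $P\Pi$ monic of degree $j>k_0$. The coefficient of $\xi_j$ is then $j!\int u(z)\,d\mu$, which is bounded away from zero. By induction,
$$\xi_j=O(\mathcal N+\varepsilon)\quad\text{for every }j. \tag{A.12}$$

Part (b) will follow from $\mathcal N=O(\varepsilon)$. In Steps (IV)–(VI) we suppose instead that $\mathcal N/\varepsilon\to\infty$, and show that every term in $\mathcal N$ is $o(\mathcal N)$.

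*Step (IV): The linearized equation has no nonzero solution.* We may assume that $\eta/\mathcal N\to\eta_*$ weakly in $H^{-4}$, and that $\xi_j/\mathcal N\to\xi_j^*$ for every $j$. By (A.8), for fixed $P$,
$$D_P\equiv(\mu_{\Xi P}-\tilde\mu_P)/\mathcal N\to\eta_**\mu_{*P}\quad\text{weakly in }H^{-\beta}. \tag{A.13}$$
The limit is therefore supported on the range $\mathcal R$ of $z_*$.

If $u\in C_c^\infty(\mathbb R\setminus\mathcal R)$, it follows that $\int P(q)\,\langle\eta_*,u(z+\cdot)\rangle\,d\mu_*=0$ for every $P$. As in Step (I), we deduce that $\langle\eta_*,u(z_0+\cdot)\rangle=0$, where $z_0$ is the value of $z$ at the maximizer of $q$. Hence $\eta_*$ has compact support.

For compactly supported distributions, the convex hull of the support of a convolution is the sum of the convex hulls of the two supports (Hörmander, 1990, Theorem 4.3.3). Applied to $\eta_**\mu_{*1}$, this shows that $\eta_*$ is supported on $\{0\}$. Since $\eta_*\in H^{-4}$,
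$$\langle\eta_*,\psi\rangle=\sum_{l=0}^3c_l\,\psi^{(l)}(0).$$
The measure $D_1$ has mass zero, and its first moment is $O(\varepsilon/\mathcal N)$ by (A.2). Thus $c_0=c_1=0$.

Let $I\subseteq\mathcal R$ be an interval containing no value of $z_*$ at a singular point, and put $\Pi_*=\prod_i(q-m_i^*)$. The test function in (A.11) converges in $H^4$, and so
$$\sum_{j\ge2}\xi_j^*\int\partial_q^jF\,d\mu_*=\int(c_2\,\partial_y^2+c_3\,\partial_y^3)F\,d\mu_* . \tag{A.14}$$
By linearity and approximation, this holds whenever $F$ equals $\Pi_*^2$ times a polynomial in $q$ with coefficients in $C_c^3(I)$.

Let $w_i(y)$ denote the value of $f/|z'|$ on graph $i$, and let $\xi^*(t)=\sum\xi_j^*t^j$, a formal series. For $F=P\,u\,\Pi_*^4$, the right-hand side of (A.14) vanishes. Hence, for each $y\in I$, the functional $P\mapsto\sum_iw_i^*\,\{\xi^*(\partial)P\}(m_i^*)$ vanishes on multiples of $\Pi_*^4$. By Hermite interpolation there are polynomials $\pi_i$, of degree at most 3 and depending on $y$, such that
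$$\xi^*(t)\sum_iw_i^*\,e^{tm_i^*}=\sum_i\pi_i(t)\,e^{tm_i^*}.$$

Take $y$ just below the maximum of $z_*$, so that there are one or two graphs. If there is one, then $\xi^*=\pi_1/w_1^*$. If there are two, the zeros of the sum on the left have modulus at least $\pi/|m_1^*-m_2^*|$. This diverges as $y$ approaches the maximum, so $\xi^*$ is entire. At each of those infinitely many zeros we then have $\pi_1/w_1^*=\pi_2/w_2^*$. The two polynomials therefore coincide, and again $\xi^*=\pi_1/w_1^*$. In both cases, $\xi_j^*=0$ for $j>3$.

Return to a general $I$, and take $F=u\,\Pi_*^3\prod_{k\ne i}(q-m_k^*)$ in (A.14). This gives $\xi_3^*=-c_3\,(m_i^{*\prime})^3$ on every graph. Since $g_*$ is not affine, the absolute slope is not the same at all points of all graphs. Thus $\xi_3^*=c_3=0$. Replacing $\Pi_*^3$ by $\Pi_*^2$ gives $\xi_2^*=c_2\,(m_i^{*\prime})^2$, and so $\xi_2^*=c_2=0$. We have shown that $\eta_*=0$ and $\xi^*=0$.

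The $D_P$ have supports in a fixed compact set. By (A.13), their Fourier transforms converge to zero locally uniformly. By (A.8), $(\rho-1)\tilde A_P/\mathcal N\to0$ locally in $L^2$. By (A.4), the limits of the $\tilde A_P$ have no common zero, so $(\rho-1)/\mathcal N\to0$ locally in $L^2$. Using (A.10) for the tails, we conclude that
$$\|\eta\|_{-5}+\xi_{[k_0]}=o(\mathcal N). \tag{A.15}$$

*Step (V): Bound for $\eta$ away from the origin.* Let $P$ be a multiple of $Q_j$. Define $\tilde\mu_P^j$ by inserting, in the integral over $x$ that defines $\tilde\mu_P$, a fixed smooth cutoff that has small support and equals 1 near endpoint $j$. By the argument for (A.7), and by (A.15),
$$\|\eta*(\tilde\mu_P-\tilde\mu_P^j)\|_{-1}\lesssim\|\eta\|_{-5}=o(\mathcal N).$$
Take $P=Q_jq^l$ in (A.9), multiply by $u\,\Pi_l$, and sum over $l$. The terms in $\mu_P$ and $\tilde\mu_P$ sum to zero, leaving
$$\Big\|\sum_lu\,\Pi_l\cdot\big(\eta*\tilde\mu^j_{Q_jq^l}\big)\Big\|_{-1}=o(\mathcal N). \tag{A.16}$$

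Let $\chi$ be a fixed smooth cutoff equal to 1 near the origin, and put $\bar\eta=(1-\chi)\eta$. Then $\|\bar\eta\|_{-2}\lesssim\mathcal N$. Interpolation with (A.15) gives $\|\bar\eta\|_{-3}=o(\mathcal N)$.

Fix $v_0\ne0$. There is an endpoint $j$ such that $y_0=z_*(j)+v_0$ is not a critical value and $(q_*(j),y_0)$ is not on the curve. In orientation I this follows from (1.5). In orientation II we choose $j$ so that $y_0\notin[a,b]$.

Take $I$ about $y_0$, and make $I$ and the supports of the cutoffs small. Then $\Pi(q_j,\cdot)$ is bounded away from zero on $I$, and $(\chi\eta)*\tilde\mu_P^j$ vanishes there. We may therefore replace $\eta$ by $\bar\eta$ in (A.16).

By (A.6), the derivative of $\tilde\mu_P^j$ is a point mass $C_jP(q_j)$ at $y_j$, plus a term with Fourier transform $O(\langle s\rangle^{-1})$. The constant $C_j$ does not depend on $P$ and is bounded away from zero. Differentiate the sum in (A.16). Every term except those from the point mass has $H^{-2}$ norm $O(\|\bar\eta\|_{-3})$. Hence
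$$\|u\,\Pi(q_j,\cdot)\,\bar\eta(\cdot-y_j)\|_{-2}=o(\mathcal N).$$
Thus $\eta$ is $o(\mathcal N)$ in $H^{-2}$ near $v_0$. The same argument applies when $I$ is a half-line outside $\mathcal R$, with $\Pi=1$ and $u$ having bounded derivatives. A finite partition of unity now gives, for every fixed $\chi$,
$$\|(1-\chi)\,\eta\|_{-2}=o(\mathcal N). \tag{A.17}$$

*Step (VI): Bound near the origin, and proof of (b) and (c).* Take $j=a$, let $I$ contain $z_*(a)$, and let $u=1$ near that point. Suppose $z_*'(a)>0$; the other case is symmetric. By (A.17), we may replace $\eta$ by $\chi\eta$ in (A.16). Make the supports of the cutoffs small, and test against $\psi'$, where $\|\psi\|_2\le1$. Uniformly in $\psi$,
$$\Big\langle\chi\eta,\ \int_{y_a}^\infty\psi'(y+\cdot)\,H(y,\cdot)\,dy\Big\rangle=o(\mathcal N). \tag{A.18}$$
Here $H(y,v)$ is $\Pi\{\tilde m_1(y),y+v\}$ multiplied by the density of $\tilde\mu^a_{Q_a}$ at $y$.

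Two of the factors of $H$ are $\tilde m_1(y)-\tilde m_1(y+v)$ and $m_1\{y+d(y)\}-m_1(y+v)$. Writing each as the integral of a derivative gives
$$H(y,v)=v\,\{v-d(y)\}\,G(y,v),$$
where $G$ is bounded in $W^{4,\infty}$ and $G(y_a,\cdot)$ is bounded away from zero.

Put $\mathcal I[R](v)=\int_{y_a}^\infty\psi(y+v)R(y,v)\,dy$, for $R$ vanishing beyond a fixed value of $y$. Substituting $y+v$ for the variable of integration shows that the local $H^3$ norm of $\mathcal I[R]$ is $O(\|R\|_{W^{3,\infty}})$. On integration by parts, the integral in (A.18) becomes
$$-v(v-d_0)\,G(y_a,v)\,\psi(y_a+v)-v(v-d_0)\,\mathcal I[\partial_yG]+v\,\mathcal I\big[\partial_y\{(d-d_0)G\}\big].$$

The second term contributes $O(\|\omega\eta\|_{-3})$, which is $o(\mathcal N)$ by interpolation with (A.15). The third contributes $o(\mathcal N)$, by (A.10) and because $d\to0$ in $C^4$. So the first contributes $o(\mathcal N)$, uniformly in $\psi$. That is, $\|\omega\chi\eta\|_{-2}=o(\mathcal N)$.

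Together with (A.15) and (A.17), this gives $\mathcal N=o(\mathcal N)$, a contradiction. Hence $\mathcal N=O(\varepsilon)$, and (b) follows from (A.10) and (A.12).

On bounded intervals, (A.4) and (A.5) show that $\rho\to1$ uniformly. For larger $|s|\le S$, both $|A_{Q_a}|$ and $|\tilde A_{Q_a}|$ are of exact order $|s|^{-1}$, while $A_{Q_a}-\rho\tilde A_{Q_a}=o(S^{-1})$ by (A.5) and (b). This proves (c).

*Step (VII): Proof of (d).* From (1.9), $E_{\tilde{\mathcal M}}\Psi_{\kappa,S}=\int\kappa\,\Gamma$, where
$$\Gamma(x)=\frac1{2\pi}\int e^{-isz(x)}\,K^{\rm Ft}(s/S)\,\rho(s)\,\tilde A_{\Xi^{-1}F_x}(s)\,ds .$$
It suffices to show that $\Gamma=\tilde g-g+O(\varepsilon)$ in $L^2$, near each point of $J(\theta_*,\delta/2)$. Let the point lie on graph $i$ over an interval $I$. Use $y=z(x)$ as the variable, and put $\Delta_k=\tilde m_k-m_k$. All norms in this step are local.

We begin with rough bounds. If $Q_aQ_b$ divides $P$, then (A.7), (A.9), (A.10) and $\mathcal N=O(\varepsilon)$ give $\|\mu_P-\tilde\mu_P\|_{-1}\lesssim\varepsilon$. Put
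$$E_k(q,y)=Q_a(q)\,Q_b(q)\prod_{l\ne k}(q-m_l)(q-\tilde m_l),$$
which is bounded away from zero near graph $k$. Combining the bounds with the coefficients of $(q-m_k)E_k$ gives $\|\Delta_k\|_{-1}\lesssim\varepsilon$. Using those of $E_k$ then gives $\|\tilde w_k-w_k\|_{-1}\lesssim\varepsilon$. These two differences are bounded in $H^5$ and $H^4$, respectively. By interpolation,
$$\sup|\Delta_k|+\|\Delta_k'\|_0\lesssim\varepsilon^{2/3},\qquad\|\tilde w_k-w_k\|_0\lesssim\varepsilon^{4/5}. \tag{A.19}$$

Let $Q$ be the first product in $R_x$, and write
$$F_x(q)/c(x)=F(q,y)=\sum_lF_l(y)\,Q(q)\,q^l .$$
The $F_l$ are bounded in $W^{\beta,\infty}$. For $P=Qq^l$, results (A.3), (A.7) and (c) give $|\tilde A_{\Xi^{-1}P}|\lesssim\langle s\rangle^{-4}$ on $[-S,S]$. By (b), replacing $\rho$ by 1 changes $\Gamma$ by $O(\varepsilon)$ in $L^2$. So does replacing $\Xi^{-1}$ by the identity, because every $\tilde\mu_P$ has a bounded density near $I$. With $K_S(v)=S\,K(Sv)$, we obtain
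$$\Gamma/c=\sum_lF_l\cdot\big(K_S*\tilde\mu_{Qq^l}\big)+O(\varepsilon). \tag{A.20}$$

If $h_1$ and $h_2$ are bounded in $W^{\beta,\infty}$ and $W^{\beta-1,\infty}$, respectively, then
$$K_S*(h_1h_2)=h_1\cdot(K_S*h_2)+O(S^{-\beta}). \tag{A.21}$$
Indeed, $\{h_1(y-v)-h_1(y)\}\,h_2(y-v)$ equals a polynomial in $v$ without constant term, plus $O(|v|^\beta)$, and all moments of $K$ of positive order vanish. Since $K$ decreases rapidly, (A.21) may be applied locally.

The density of $\sum_lF_l\,\tilde\mu_{Qq^l}$ is
$$\sum_k\tilde w_k\,F(\tilde m_k,y)=\sum_k\Delta_k\,r_k,\qquad r_k=\tilde w_k\int_0^1\partial_qF(m_k+t\Delta_k,y)\,dt .$$
The $r_k$ are bounded in $W^{\beta-1,\infty}$. By (1.8), $r_i=\tilde w_i+O(|\Delta_i|)$, and $r_k=O(|\Delta_k|)$ for $k\ne i$.

Apply (A.21) in (A.20), first with $h_1=F_l$ and then with $h_1=\Delta_k$. Since $K_S*r_k=r_k+O(S^{1-\beta})$, the bounds (A.19) give
$$\Gamma/c=\sum_k\Delta_k\,(K_S*r_k)+O(\varepsilon)=w_i\,\Delta_i+O(\varepsilon)\quad\text{in }L^2 .$$

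In orientation II, $c\,w_i\Delta_i=\tilde g-g$. In orientation I, $c\,w_i=-g'$, $x=m_i(y)$, and
$$\tilde g(x)-g(x)=\tilde g(m_i)-\tilde g(\tilde m_i)=-g'(x)\,\Delta_i+O\big(\Delta_i^2+|\Delta_i\Delta_i'|\big).$$
The remainder is $O(\varepsilon^{4/3})$ in $L^2$, by (A.19). This proves (d). ∎

### A.2. Proof of Theorem 3.1

*Step (I): The true model satisfies the constraints.* Denote the true model by $\mathcal M_0$. Let $r=\lceil(\log n)^{1/2}\rceil$ and $k\le\log\log n$. By (3.2) and the Marcinkiewicz–Zygmund inequality, the left-hand side of (1.7) has $L^r$ norm at most
$$\text{const.}\,(r/n)^{1/2}\exp(\text{const.}\,k^2r).$$
For large $n$ it therefore exceeds $\tau_n/2$ with probability at most $\exp\{-\frac12(\log n)^{5/4}\}$.

Apply this on a lattice of values of $s$ with spacing $n^{-1}$. By Markov's inequality, all the Lipschitz constants in $s$ are at most $n^{1/4}$, with probability converging to 1. Hence $\mathcal M_0$ satisfies (1.7) with probability converging to 1, uniformly over the class.

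Now condition on the first half of the data. By Chebyshev's inequality, a block average violates the bound in (1.10) with probability at most $\frac14$. By Hoeffding's inequality, the median does so with probability at most $e^{-B/8}\le M^{-5}$. There are $O(M^2\log n)=O(M^3)$ validation statistics, so $\mathcal M_0$ satisfies (1.10) for all of them with probability $1-O(M^{-2})$.

We work from now on where both events occur. There $\theta_1,\theta_2\in\Theta_\beta$, since each fit is a smoothest one.

*Step (II): Accuracy in the directions $\kappa_{mm'}$.* Consider any sequence of true models, weights, candidates and data sets for which these events occur. Bounds that hold along every such sequence hold uniformly.

Choose the orientation in which the $z$-error satisfies (3.3). Let $S$ be the largest power of 2 not exceeding $(n/\log M)^{1/(2\beta+2\alpha)}$. Then $S^{-\beta}\asymp\varepsilon_n$. By (3.4), $S$ grows polynomially, so $\tau_n=O(S^{1/2-\beta-\alpha})$. Thus (1.7) implies (A.2) for any two of $\mathcal M_0$, $\mathcal M_1$ and $\mathcal M_2$.

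Apply Proposition A.1 to $(\mathcal M_0,\mathcal M_1)$. Part (a) gives $\mathcal S_p\subseteq J(\theta_1,\delta/2)$ for large $n$, and
$$\sup_{\mathcal S_p}|f_1/f-1|\to0. \tag{A.22}$$
Parts (b) and (c) show that $\mathcal M_1$ satisfies (A.1). We may therefore apply the proposition to $(\mathcal M_1,\mathcal M_0)$ and to $(\mathcal M_1,\mathcal M_2)$. Subtracting the two versions of (d) gives, for $\kappa=\kappa_{mm'}$ and $\Psi=\Psi_{\kappa,S}$,
$$\int\kappa\,(g_2-g)=E_{\mathcal M_2}\Psi-E_{\mathcal M_0}\Psi+O(\varepsilon_n\|\kappa\|_0). \tag{A.23}$$

Write $\Psi=\sum_l(q^\circ)^l\,G_l(z^\circ)$. On $\mathcal S_p$, the function $z$ of the first fit has a bounded number of monotone pieces, and its derivative is bounded away from zero. Parseval's identity and (A.1) therefore give $\|G_l\|_0\lesssim S^\alpha\|\kappa\|_0$.

Under $\mathcal M_0$ and $\mathcal M_2$ the $q$-error is independent of $z^\circ$, and has bounded moments by (3.2) and (b). Hence $E\Psi^2\lesssim\sum_lE\,G_l(z^\circ)^2$ under both.

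Under $\mathcal M_0$ the density of $z^\circ$ is bounded, so $E\,G_l(z^\circ)^2\lesssim\|G_l\|_0^2$. The Fourier transform of $G_l^2$ is bounded by $\|G_l\|_0^2$ and vanishes outside $[-2S,2S]$. By (1.7) with $k=0$, passing to $\mathcal M_2$ changes this expectation by $O(S\tau_n\|G_l\|_0^2)$, and $S\tau_n\to0$.

Both models satisfy (1.10). It follows that
$$|E_{\mathcal M_2}\Psi-E_{\mathcal M_0}\Psi|\lesssim S^\alpha\,(n^{-1}\log M)^{1/2}\,\|\kappa\|_0\asymp\varepsilon_n\|\kappa\|_0 .$$
By (A.23), for all $m$ and $m'$,
$$\Big|\int\kappa_{mm'}\,(g_2-g)\Big|\lesssim\varepsilon_n\,\|\kappa_{mm'}\|_0. \tag{A.24}$$

*Step (III): Completion.* Put $e_m^2=\int(\gamma_m-g)^2f_1p$. Since $f_1p$ is bounded, $\|\kappa_{mm'}\|_0\lesssim e_m+e_{m'}$. By (1.11) and (A.24), for every $m$,
$$e_{\hat m}^2-e_m^2\le2\int\kappa_{\hat mm}\,(g_2-g)\le\text{const.}\,\varepsilon_n\,(e_{\hat m}+e_m).$$
Hence $e_{\hat m}\le e_m+\text{const.}\,\varepsilon_n$. The theorem now follows from (A.22). ∎

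### A.3. Proof of Theorem 3.3

*Step (I): Construction.* Choose the orientation in which the $q$-error is normal, and start from $\theta^\dagger$. Put $h=(n^{-1}\log M)^{1/(2\beta+2\alpha)}$. In an interval on which $p$ is bounded away from zero, take $\nu\asymp h^{-1}$ disjoint intervals $(x_k,x_k+h)$. Define
$$\Delta_k(x)=c_0\,h^\beta\,\psi_k\{(x-x_k)/h\},$$
where $c_0$ is small and $\psi_k$ lies on the unit $L^2$ sphere of a fixed finite-dimensional subspace of $C_c^\infty(0,1)$.

Let $D_k$ be the difference between the distributions of $(q+\Delta_k,z)(X)$ and $(q-\Delta_k,z)(X)$. Fix an integer $r>\alpha$. The moments of $D_k$ of total degree at most $r$ are odd, continuous functions of $\psi_k$. Take the dimension of the subspace to exceed their number. By the Borsuk–Ulam theorem, we can choose $\psi_k$ so that they all vanish.

For $\omega\in\{-1,1\}^\nu$, let $\mu_\omega$ be the distribution of $(q+\sum_k\omega_k\Delta_k,\,z)(X)$. It corresponds to a parameter $\theta_\omega$ within $O(c_0)$ of $\theta^\dagger$ in $W^{\beta,\infty}\times W^{\beta-1,\infty}$. By (3.5), condition (3.1) holds.

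Conditions (3.2) and (3.3) hold for large $L$. In particular, $Y$ has a bounded density by Hölder's inequality. Indeed, the density of $g(X)$ is in $L^t$ for every $1\le t<2$, and that of $V$ is in $L^t$ for some $t>2$, because $\alpha>\frac12$.

On the $k$th interval, reversing $\omega_k$ changes $g_\omega$ by $\pm2\Delta_k$ in orientation II. In orientation I it changes $g_\omega$ by $\pm2g^{\dagger\prime}\Delta_k+O(h^{2\beta-1})$, and $g^{\dagger\prime}$ is bounded away from zero there. Hence, if $\omega$ and $\omega'$ differ in at least $\nu/4$ places,
$$\int(g_\omega-g_{\omega'})^2\,p\gtrsim c_0^2\,h^{2\beta}=c_0^2\,\varepsilon_n^2. \tag{A.25}$$

*Step (II): The information in one interval.* We take both error scales to be 1; other scales change only constants. For the normal error put $\Lambda(d\lambda)=e^{-3\lambda^2/2}\,d\lambda$. For the other error, whose density is at least $\text{const.}\,e^{-3|w|/2}$, let $\Lambda$ have unit masses at $\pm\frac34$.

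In each case the error density $f_e$ and its characteristic function $\phi_e$ satisfy, for bounded $x$ and any fixed $C$,
$$\frac1{f_e(w-x)}\lesssim\int e^{2\lambda w}\,\Lambda(d\lambda),\qquad\int e^{C|\lambda|}\,|\phi_e(t-i\lambda)|^2\,\Lambda(d\lambda)\lesssim\langle t\rangle^{-2\alpha}. \tag{A.26}$$
For the normal error the last bound improves to $e^{-t^2}$.

Let $\underline f$ be the pointwise minimum over $\omega$ of the densities of $(q^\circ,z^\circ)$. Let $\delta_k$ be the density obtained by convolving $D_k$ with the errors.

To bound $D_k^{\rm Ft}$, apply the mean value theorem in $q$ to the exponential, both directly and after subtracting its Taylor polynomial of degree $r$. Since the moments of $D_k$ vanish, this gives
$$|D_k^{\rm Ft}(t-i\lambda,s-i\lambda')|\lesssim c_0\,h^{\beta+1}\,\langle t\rangle^{r+1}\min(1,h\langle s\rangle)^r\,e^{C(|\lambda|+|\lambda'|)} .$$
By (A.26) and Parseval's identity,
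$$\int\frac{\delta_k^2}{\underline f}\lesssim c_0^2\,h^{2\beta+2}\int\langle s\rangle^{-2\alpha}\min(1,h\langle s\rangle)^{2r}\,ds\lesssim c_0^2\,h^{2\beta+2\alpha+1}. \tag{A.27}$$
This also holds, for every $\alpha>\frac12$, when both errors are normal.

*Step (III): Completion.* Let $P_\omega$ be the distribution of one observation, and let $\bar P$ be its average over $\omega$. The density of $P_\omega-\bar P$ is $\frac12\sum_k\omega_k\delta_k$. When its square is averaged over $\omega$, the cross terms vanish. By (A.27), at least half of the vectors $\omega$ therefore satisfy
$$n\,\chi^2(P_\omega,\bar P)\le C\,c_0^2\,n\,h^{2\beta+2\alpha}=C\,c_0^2\log M .$$

A Hamming ball of radius $\nu/4$ contains at most $2^\nu e^{-\nu/8}$ vectors. A greedy choice from that half thus gives at least $\frac12e^{\nu/8}$ vectors, every pair of which satisfies (A.25). By (3.4), this number exceeds $M$ for large $n$. Retain $M$ of them.

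By Fano's inequality, any rule for identifying $\omega$ from $n$ observations has average error probability at least
$$1-\frac{C\,c_0^2\log M+\log2}{\log M}.$$
This exceeds $\frac12$ when $c_0$ is small and $n$ is large. The covariate densities are bounded away from zero, so the theorem follows from (A.25). ∎

The same argument can be run with $h=n^{-1/(2\beta+2\alpha+1)}$, retaining all $\frac12e^{\nu/8}$ vectors. It gives the lower bound $n^{-\beta/(2\beta+2\alpha+1)}$ for estimating $g$ that was mentioned in section 2.1.
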